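\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{{\rm G}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{A Martingale Proof of Weak Convergence for Kernel Estimators of the Distribution of a Ratio of Paired Event Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phase II trials of cytostatic drugs often use the growth modulation index (GMI), the ratio of a patient's progression times on two consecutive treatments. Chen et al.\ (2021) estimate its survival function by averaging kernel conditional Kaplan--Meier estimators, and deduce weak convergence from an earlier empirical process expansion. We give a direct proof. An exact identity splits the error into a martingale, controlled by Doob's inequality, and a drift, controlled by deleting one patient. Neither a convergence rate nor an entropy bound for the conditional estimators is needed. We work on a bounded interval and assume conditionally independent censoring, smoothness, a compact convex covariate support, and a density and at-risk probability bounded away from zero. For the kernel of Chen et al.\ and at most two continuous covariates, the bandwidth conditions are exactly theirs. For general kernels we add a logarithmic factor, a boundary condition if the kernel is signed, and a further bandwidth condition if there are four or more continuous covariates. Counterexamples show that the conclusion can fail if any one of these three additions is removed.
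\end{abstract}

\section{Introduction}

A drug that slows a tumor without shrinking it is better judged by time to progression than by response rate. Von Hoff \cite{vonhoff} suggested comparing the progression time $T_1$ on a new treatment with the same patient's progression time $T_0$ on the preceding one. The ratio $T_1/T_0$ is the growth modulation index (GMI), and a trial typically reports $S_\G(r)=\Pr(T_1/T_0>r)$ at a threshold such as $r=1.3$.

If $T_1$ is censored at $C_1$, then GMI is censored at $C_1/T_0$, and the common denominator makes this censoring dependent. Chen et al.\ \cite{chen} remove the dependence by conditioning on $T_0$ and any covariates. They compute the kernel conditional Kaplan--Meier (KM) estimator \cite{beran,dabrowska} at each patient and average the results. Their main theorem says that the average is consistent and asymptotically linear, and converges weakly at rate $\sqrt n$ to a Gaussian process.

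Averages of this kind go back to Cheng \cite{cheng} and Akritas \cite{akritas}. The difficulty is that each term converges more slowly than the average does. Chen et al.\ take the key expansion from equation (A6) of \cite{clz}, and also require a Donsker class containing the kernel estimators. Zeng \cite{zeng} treats a two-dimensional index by combining Duhamel's equation with empirical process theory. Su \cite{su} averages a uniform linear representation of the conditional estimator. Its remainder must be $o_p(n^{-1/2})$, and the resulting condition excludes the bandwidth order $n^{-2/5}$ used in \cite{chen}.

In this paper, we avoid linearizing the conditional estimators. We sum their exact errors and collect the coefficient of each patient's counting process martingale. This coefficient is predictable, so it only has to converge in mean square, at any speed. The ingredients have precedents. The identity is the weighted form of Gill's identity for the KM estimator \cite{gill}, and McKeague and Utikal \cite{mu} applied martingale methods to integrated local hazard estimators. Collecting the total weight given to each observation is familiar from matching \cite{ai}, and Lin and Han \cite{linhan} showed that such totals estimate density ratios for many smoothers. Our contribution is to combine these ideas with a deletion argument into a complete elementary proof.

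Section 2 gives the estimators, the regularity conditions, which \cite{chen} leaves unstated, and the theorems. Section 3 shows that the assertion of \cite{chen} is false for some of the kernels and bandwidths it allows, which accounts for three restrictions in our statements. Section 4 is a discussion. The proof is in the Appendix and does not use Section 3.

\section{Methods}

Write $U=\min(T_1,C_1)/T_0$ and $\Delta=I(T_1\le C_1)$. Let $Z$ be a vector of $q\ge0$ continuous covariates and $V$ a covariate with finitely many values. Put $X=(\log T_0,Z)$, $d=q+1$ and $W=(X,V)$. We observe independent copies $O_i=(W_i,U_i,\Delta_i)$, $i=1,\dots,n$, and set $N_i(s)=\Delta_iI(U_i\le s)$ and $A_i(s)=I(U_i\ge s)$.

For a kernel $\cK(u)=K(\|u\|)$ on $\mathbb R^d$ and a nonrandom bandwidth $a=a_n$, define
\[
m=na^d,\qquad k_{ij}=k_{ji}=\frac1m\,\cK\Big(\frac{X_j-X_i}{a}\Big)I(V_j=V_i),\qquad \hat h_i(s)=\sum_{j=1}^nk_{ij}A_j(s).
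\]
With $0/0=0$, the estimator of \cite{chen} is
\begin{equation}\label{est}
\tilde S_\G(r)=\frac1n\sum_{i=1}^n\ \prod_{0<s\le r}\Big\{1-\frac{\sum_jk_{ij}\,dN_j(s)}{\hat h_i(s)}\Big\}.
\end{equation}
It is written $\hat S_\G(r)$ when there are no covariates, so that $W=\log T_0$ and $d=1$.

Let $S(s;w)$ and $\lambda(s;w)$ be the survival and hazard functions of GMI given $W=w$. Let $f(x,v)$ be the joint density of $W$, and put
\[
H(s;w)=\Pr(U\ge s\mid W=w),\qquad h(s;w)=f(w)H(s;w).
\]
A subscript $i$ on a function of $w$ denotes its value at $W_i$. With $M_i(s)=N_i(s)-\int_0^sA_i\lambda_i\,dt$, the influence function is
\begin{equation}\label{xi}
\xi_i(r)=S_i(r)\Big\{1-\int_0^r\frac{dM_i(s)}{H_i(s)}\Big\}-S_\G(r).
\end{equation}
This is the counting process expression in the Appendix of \cite{chen}. In the expanded formulas there, $I(U_i\le s)$ inside the integral is a misprint for $I(U_i\ge s)$.

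Fix $\tau<\infty$ and an integer $l\ge2$. Our regularity conditions are as follows.
\begin{itemize}
\item[(C1)] $T_1$ and $C_1$ are independent given $W$. For each $v$, the support $\cX_v$ of $f(\cdot,v)$ is compact and convex with nonempty interior, and $h(\tau;\cdot,v)$ is bounded away from zero on it.
\item[(C2)] On $\cX_v$, the $x$-derivatives of $\lambda$ of orders $0,\dots,l-1$ and those of $h$ of orders $0,\dots,l-2$ are bounded and Lipschitz in $x$, uniformly in $s\le\tau$. The law of $(U\wedge\tau,N(\tau))$ given $W=(x,v)$ is Lipschitz in $x$ in total variation.
\end{itemize}
The independence in (C1) is the property on which \cite{chen} builds the estimator. It holds if $C_1$ is independent of $(T_0,T_1)$ given $(Z,V)$. To keep the denominators in (\ref{est}) from vanishing, we use the following alternative.
\begin{itemize}
\item[(D)] Either (i) $m/\log n\to\infty$; or (ii) $K\ge0$ and there are $c,\gamma>0$ such that the set $\{u:\|u\|\le t,\ \cK(u)\ge e^{-\gamma t}\}$ has volume at least $ct$ for every $t\ge1$.
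\end{itemize}
The modified Silverman kernel used in \cite{chen}, $K(y)\propto e^{-|y|/\sqrt2}|\sin(|y|/\sqrt2+\pi/4)|$, satisfies (ii) in every dimension, because its sine factor exceeds $1/2$ on at least a fixed fraction of $[0,t]$. For that kernel, (D) places no restriction on the bandwidth.

We begin with the estimator without covariates.

\begin{theorem}\label{t1}
Let $K$ be a bounded symmetric probability density with finite variance. Assume {\rm(C1)}, {\rm(C2)} with $l=2$, {\rm(D)}, $na\to\infty$ and $na^4\to0$. Then
\[
\sup_{r\le\tau}\Big|\sqrt n\{\hat S_\G(r)-S_\G(r)\}-n^{-1/2}\sum_{i=1}^n\xi_i(r)\Big|\to_p0 .
\]
Moreover, $\hat S_\G$ is uniformly consistent on $[0,\tau]$, and $\sqrt n(\hat S_\G-S_\G)$ converges weakly in $\ell^\infty[0,\tau]$ to a zero-mean Gaussian process with covariance $E\{\xi_1(r)\xi_1(r')\}$.
\end{theorem}

With covariates, kernels of higher order may be needed. We read the moment conditions of \cite{chen} as conditions on the $d$-variate kernel $\cK$, since these are the moments that determine the bias. Multiplying $K$ by a constant does not change (\ref{est}).
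\begin{itemize}
\item[(C3)] $\cK$ is bounded, $\int\cK=1$, $\int\|u\|^l|\cK(u)|\,du<\infty$, and all moments of $\cK$ of degrees $1,\dots,l-1$ vanish.
\item[(C4)] $\int\cK(u)I(x+au\in\cX_v)\,du$ is bounded below by a positive constant for $x\in\cX_v$ and small $a$. The $x$-derivatives of $\lambda$ of orders $1,\dots,l-2$ vanish on the boundary of $\cX_v$.
\end{itemize}
Condition (C4) is automatic when $K\ge0$. Its second part is then empty, as $l=2$. Its first part holds because $\cK$ is radial and every point of $\cX_v$ is the vertex of a circular cone of fixed angle and height contained in $\cX_v$.

\begin{theorem}\label{t2}
Assume {\rm(C1)--(C4)}, {\rm(D)}, $na^{q+1}\to\infty$ and $na^{2l}\to0$. If $q\ge4$, assume also that $na^{2q-2}\to\infty$. Then all conclusions of Theorem \ref{t1} hold for $\tilde S_\G$.
\end{theorem}

The two main bandwidth conditions are those of \cite{chen}, and they imply its requirement $2l>q+1$. The kernel need not be smooth.

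\section{Examples}

Each example below satisfies every hypothesis of Theorem \ref{t2} but one, and $\sqrt n\{\tilde S_\G(1)-S_\G(1)\}$ diverges in probability. Throughout, $\tau=1$, there is no categorical covariate, and $C_1$ is independent of all other variables. The calculations use the notation and tools of the Appendix.

\paragraph{Example 1: (D) cannot be removed.}
Let $\log T_0$ be uniform on $[0,1]$, and let $T_1/T_0$ and $C_1$ be standard exponential, all three independent. Take a smooth symmetric density $K$ supported on $[-1,1]$, and $m=na=\log\log n$. Let $\hat S_1$ be the first product in (\ref{est}). Since $\lambda\equiv1$, the product rule gives
\[
E\{e\,\hat S_1(1)\}=1+E\int_0^1e^s\hat S_1(s)I\{\hat h_1(s)=0\}\,ds .
\]
The integral is at least $1/2$ if patient 1 is censored with $U_1<1/2$ and no other $X_j$ lies within $a$ of $X_1$. The bias of $\hat S_\G(1)$ is therefore at least $c(1-2a)^n\ge c(\log n)^{-3}$. Deleting a patient alters only the products of patients within distance $a$, so (F2) gives $\var\hat S_\G(1)=O(m^2/n)$. The bias dominates, and divergence follows.

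\medskip
The other two examples share a construction. Let $\cX=[0,1]^d$, with $f=0$ outside it, and let $C_1=3$, so that no ratio is censored on $[0,1]$. Given $X=x$, let GMI be exponential with $S(1;x)=g(x)$. Take the fourth-order kernel
\[
\cK(u)=\Big\{1+\frac12\sum_{k=1}^d(1-u_k^2)\Big\}\prod_{k=1}^d\varphi(u_k),
\]
where $\varphi$ is the standard normal density. As $(1-t^2)\varphi(t)$ is the derivative of $t\varphi(t)$, this kernel gives any box containing the origin at least its normal probability. Thus the first part of (C4) holds.

On the event of Lemma \ref{den}, the $i$th product in (\ref{est}) telescopes to $\sum_jk_{ij}I(U_j>1)/D_i$, where $D_i=D_i(0)$. Given the $X_i$, the variables $I(U_j>1)-g_j$ are independent and centered, so they contribute $O_p(n^{-1/2})$ to the average. So do the variables $g_i-S_\G(1)$. What remains is $\bar B=n^{-1}\sum_{i,j}k_{ij}(g_j-g_i)/D_i$. Step 3, with $s=0$ and $g$ in place of $\lambda$, shows that $\var\bar B=o(1/n)$. Hence $\tilde S_\G(1)-S_\G(1)=E\bar B+O_p(n^{-1/2})$, and
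\begin{equation}\label{exbias}
\frac n{n-1}E\bar B=E\frac{\beta(X_2)}{D_2'}+nE\Big\{k_{21}(g_1-g_2)\Big(\frac1{D_2}-\frac1{D_2'}\Big)\Big\},
\end{equation}
where $D_2'$ omits patient 1 and $\beta(x)=\int\cK(u)f(x+au)\{g(x+au)-g(x)\}\,du$.

\paragraph{Example 2: (C4) cannot be removed.}
Take $d=1$, $f=1$ on $[0,1]$, $g(x)=\{1+(1-x)^2\}/4$ and $a=n^{-1/5}$. The second term of (\ref{exbias}) is $O(a^2/m)$, by the part of Step 4 that uses only symmetry. Put $\mu_j(t)=\int_{-t}^\infty u^j\cK(u)\,du$. By Taylor's formula, $\beta(x)=-a\mu_1(x/a)/2$ up to a function of $L^1$ norm $O(a^3)$. Given $X_2=at$, we have $D_2'\to_p\mu_0(t)$. Therefore
\[
E\bar B=-\frac{a^2}2\int_0^\infty\frac{\mu_1(t)}{\mu_0(t)}\,dt+o(a^2).
\]
The function $\mu_1(t)=(1-t^2)\varphi(t)/2$ has integral zero and the sign of $1-t$. The function $\mu_0$ increases from $1/2$ on $[0,\sqrt3]$ and then decreases to 1, and $\mu_0(1)<0.97$. So $1/\mu_0(t)-1/\mu_0(1)$ also has the sign of $1-t$, and the integral is positive. Divergence follows because $\sqrt n\,a^2\to\infty$.

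\paragraph{Example 3: the condition for $q\ge4$ cannot be removed.}
Take $d=5$ and $a=n^{-2/11}$, so that $m=n^{1/11}$. Let $g-1/2$ be a small, smooth, nonzero function with compact support inside the open cube, and let $f\propto e^g$ on the cube. The first term of (\ref{exbias}) is $O(a^4)$ by Step 4. In the second term,
\[
1/D_2-1/D_2'=-k_{21}/\{D_2'(D_2'+k_{21})\}
\]
whenever $D_2'\ge2\epsilon$, which fails with probability $O(e^{-cm})$. Expand $f(x+au)\{g(x+au)-g(x)\}$ to second order. The linear term cancels by symmetry, and $D_2'\to_pf(X_2)$. With $\kappa=\int u_1^2\cK(u)^2du$, we obtain
\[
E\bar B\sim-\frac{\kappa a^2}m\int_\cX\Big(\frac12\operatorname{tr}\nabla^2g+\nabla\log f\cdot\nabla g\Big)dx
=-\kappa\,n^{-5/11}\int_\cX\|\nabla g\|^2dx ,
\]
which is of larger order than $n^{-1/2}$.

\section{Discussion}

The proof uses the conditional KM estimators only through moment bounds, consistency at a single point, and their symmetric and stable dependence on the kernel weights. Predictability takes the place of the uniform linear representation and of the Donsker condition on estimated functions. A functional central limit theorem is applied only to the fixed processes (\ref{xi}). For the estimator without covariates even the deletion argument can be omitted, as noted at the end of the Appendix.

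Chen et al.\ chose a slowly decaying kernel for numerical stability. Lemma \ref{den} and Example 1 show that the choice also matters asymptotically: their condition $na\to\infty$ suffices for their kernel, but not for compactly supported ones.

We do not claim that our conditions are the weakest possible. In particular, the theorems do not cover unbounded covariate supports, thresholds at which the at-risk probability is not bounded away from zero, or the univariate Gaussian kernel with $na=O(\log n)$.

\section*{Appendix: Asymptotic properties of $\hat S_\G(r)$ and $\tilde S_\G(r)$}

We prove Theorem \ref{t2}; Theorem \ref{t1} is the case $W=\log T_0$, $l=2$. Throughout, $n$ is large and $r,s\in[0,\tau]$. The letters $c$ and $C$ denote positive constants free of $n$, $s$ and the data. Besides the Bernstein and Chernoff bounds, we use three textbook facts.
\begin{itemize}
\item[(F1)] Consider the filtration generated by $W_1,\dots,W_n$ and the events and censorings up to $s$. Under (C1), the $M_j$ are orthogonal martingales with predictable variations $\int A_j\lambda_j\,ds$ \cite{abgk}. For bounded predictable $g_j$, Doob's inequality then gives
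\[
E\sup_r\Big(\sum_j\int_0^rg_j\,dM_j\Big)^2\le C\sum_j\int_0^\tau Eg_j^2\,ds .
\]
\item[(F2)] (Efron--Stein inequality \cite{es}, \cite[Theorem 3.1]{blm}.) If $F$ is a symmetric function of $O_1,\dots,O_n$ and $F'$ is a function of $O_2,\dots,O_n$, both square integrable, then $\var F\le nE(F-F')^2$.
\item[(F3)] A class of functions whose $L^2$ bracketing numbers at level $\delta$ grow polynomially in $1/\delta$ is Donsker \cite[Theorem 19.5]{vdv}.
\end{itemize}

\subsection*{Bounds for kernel sums}

Call a sequence of variables attached to patient $i$ \emph{tame} if, for each $p$, its $p$th absolute moment given $O_i$ is eventually bounded by a constant. Sums and products of such variables are tame. A tame sequence that tends to zero in probability does so in every $L^p$.

We have $|k_{ij}|\le C/m$. For $j\ne i$, the substitution $X_j=X_i+au$ gives
\begin{equation}\label{k}
E(|k_{ij}|\mid O_i)\le C/n,\qquad E(|k_{ij}|\,\|X_j-X_i\|\mid O_i)\le Ca/n .
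\end{equation}
Put $\rho_i=\sum_j|k_{ij}|$. Its terms are independent given $O_i$, so $E(e^{t\rho_i}\mid O_i)\le e^{Ct}\{1+C(t)/n\}^n$ for $t>0$. Thus $\rho_i$ and $e^{t\rho_i}$ are tame. If $\psi$ is bounded and $E\{\psi(O)\mid W=w\}$ is continuous, then
\begin{equation}\label{lln}
\sum_jk_{1j}\psi(O_j)\to_pf(W_1)\,E\{\psi(O_1)\mid W_1\}.
\end{equation}
Indeed, given $O_1$ the variance is $O(1/m)$, and the mean converges whenever $X_1$ is an interior point. Finally, H\"older's inequality gives, for any variables $e_i$,
\begin{equation}\label{holder}
E\Big(\sum_i|k_{i1}e_i|\Big)^2\le(E\rho_1^3)^{1/2}\Big(E\sum_i|k_{i1}|e_i^4\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{den}
There are constants $0<\epsilon_n\le\inf h$ such that the event $\Omega_n=\{\hat h_i(s)\ge\epsilon_n\text{ for all }i,s\}$ has probability tending to one, and $\sup_s1/D_i(s)$ is tame, where $D_i=\max(\hat h_i,\epsilon_n)$. Tameness persists if one other patient is omitted from $\hat h_i$.
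\end{lemma}

\begin{proof}
Suppose (D)(i) holds. By (C1), (C2) and (C4), there is a constant $0<\epsilon\le\inf h$ with $nE\{k_{ij}A_j(s)\mid O_i\}\ge4\epsilon$ for $j\neq i$. Take $\epsilon_n=\epsilon$. The step function $\hat h_i$ attains its minimum at $\tau$ or at some $U_j\wedge\tau$. Given $O_i$ and $O_j$, Bernstein's inequality shows that its value at such a point is below $2\epsilon$ with probability at most $e^{-cm}$. So $\Pr(\Omega_n^c)\le2n^2e^{-cm}\to0$.

Suppose (D)(ii) holds, and take $\epsilon_n=1/n$. Now $\hat h_i$ is smallest at $\tau$. Let $1\le t\le c/a$. By (C1) and the cone property, each other patient has probability at least $ca^dt$, given $O_i$, of satisfying $mk_{ij}A_j(\tau)\ge e^{-\gamma t}$. By Chernoff's bound, at least $c_0m$ patients do so, except with probability $e^{-cmt}$. Setting $y=e^{\gamma t}/c_0$ and using $a\log n\to0$, we get
\[
\Pr\{1/\hat h_i(\tau)>y\mid O_i\}\le(c_0y)^{-cm/\gamma},\qquad e^\gamma/c_0\le y\le n .
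\]
Since $m\to\infty$, both claims follow. Omitting one patient changes only the constants.
\end{proof}

Almost surely no two events in $[0,\tau]$ are tied. On $\Omega_n$, the $i$th product in (\ref{est}) therefore equals
\[
\tilde S_i(r)=\prod_{j:\,N_j(r)=1}\Big\{1-\frac{k_{ij}}{D_i(U_j)}\Big\}.
\]
We use this definition on the whole sample space, and put
\[
Q_i(s)=\frac{\tilde S_i(s-)}{S_i(s)D_i(s)},\qquad B_i(s)=\sum_jk_{ij}A_j(s)\{\lambda_j(s)-\lambda_i(s)\}.
\]
The process $Q_i$ is predictable, and bounded for each $n$. A prime will mean that patient 1 is omitted from all sums and products, with the other $k_{ij}$ and $\epsilon_n$ unchanged. Both $|B_i|$ and $|B_i'|$ are at most $C\sum_j|k_{ij}|\,\|X_j-X_i\|$, which is tame and has mean $O(a)$. Hence they tend to zero in every $L^p$, uniformly in $s$.

\begin{lemma}\label{del}
For $i\ne1$ there is a tame function $\Gamma_i$ of $O_2,\dots,O_n$ such that, for all $s$ and whatever the weight $k_{i1}$ and the outcome of patient 1,
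\[
|Q_i|+|Q_i'|\le\Gamma_i,\qquad|Q_i-Q_i'|\le\Gamma_i|k_{i1}|.
\]
In particular, by exchangeability, $\sup_s|Q_i|$ is tame for every $i$.
\end{lemma}

\begin{proof}
Under (D)(i), let $\theta=1/\epsilon$ and $\Pi=e^{\theta(\rho_i'+C)}$. Under (D)(ii), let $\theta=1/D_i'(\tau)$ and $\Pi=1$. Both $1/D_i$ and $1/D_i'$ are at most $\theta$, so they differ by at most $\theta^2|k_{i1}|$. The absolute changes in the factors of $\tilde S_i$ thus sum to at most $(\theta+\theta^2\rho_i')|k_{i1}|$. Any product of factors belonging to distinct patients, primed or not, is at most $\Pi$ in absolute value. Changing one factor at a time and using $S_i\ge c$, we may take $\Gamma_i=C\,\Pi(1+\theta)^3(1+\rho_i')$.
\end{proof}

\subsection*{Proof of Theorem \ref{t2}}

\paragraph{Step 1: an exact identity.}
The product rule gives $d(\tilde S_i/S_i)=-Q_i(\sum_jk_{ij}\,dN_j-D_i\lambda_i\,ds)$. On $\Omega_n$ we have $D_i=\sum_jk_{ij}A_j$, and so
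\begin{equation}\label{gill}
\frac{\tilde S_i(r)}{S_i(r)}=1-\sum_j\int_0^rk_{ij}Q_i\,dM_j-\int_0^rQ_iB_i\,ds .
\end{equation}
For a continuous function $\phi$ on the support of $W$, define
\[
L_\phi(r)=n^{-1/2}\sum_j\int_0^r\Big(\sum_ik_{ij}\phi_iQ_i-\frac{\phi_j}{H_j}\Big)dM_j,\qquad
J_\phi(s)=n^{-1/2}\sum_i\phi_iQ_i(s)B_i(s),
\]
and $R_\phi(r)=L_\phi(r)+\int_0^rJ_\phi\,ds$. Multiplying (\ref{gill}) by $S_i(r)$ and summing over $i$ shows that, on $\Omega_n$,
\begin{equation}\label{main}
\sqrt n\{\tilde S_\G(r)-S_\G(r)\}=n^{-1/2}\sum_i\xi_i(r)-R_{S(r;\cdot)}(r).
\end{equation}
Steps 2--4 prove that, for each fixed $\phi$,
\begin{equation}\label{goal}
E\sup_r|R_\phi(r)|\to0\qquad\text{and}\qquad E\sup_r|R_\phi(r)|\le C\sup|\phi|.
\end{equation}
By linearity we may assume $|\phi|\le1$. None of the bounds below then depends on $\phi$.

\paragraph{Step 2: the martingale.}
By (F1), the martingale term in (\ref{gill}) has second moment at most $Cm^{-1}E(\rho_i\sup_sQ_i^2)\to0$. The last term of (\ref{gill}) tends to zero in mean. So $\tilde S_1(s)\to_pS_1(s)$ for fixed $s$, and $\tilde S_1(s-)=\tilde S_1(s)$ almost surely. Also $D_1(s)\to_ph_1(s)$ by (\ref{lln}). Writing $e_i=Q_i(s)-1/h_i(s)$, we conclude that $e_1\to0$ in every $L^p$.

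The coefficient of $dM_1$ in $\sqrt nL_\phi$ is
\[
\sum_ik_{i1}\phi_ie_i+\Big(\sum_ik_{1i}\frac{\phi_i}{h_i}-\frac{\phi_1}{H_1}\Big).
\]
The first sum tends to zero in $L^2$ by (\ref{holder}), because exchangeability gives $E\sum_i|k_{i1}|e_i^4=E(\rho_1e_1^4)\to0$. The bracket is tame, and tends to zero by (\ref{lln}) because $f/h=1/H$. Both second moments are bounded uniformly in $s$. By (F1), exchangeability and dominated convergence, $E\sup_rL_\phi(r)^2$ is bounded and tends to zero.

\paragraph{Step 3: the variance of the drift.}
Fix $s$, and let $F=\sum_i\phi_iQ_iB_i$ and $F'=\sum_{i\ge2}\phi_iQ_i'B_i'$. For $i\ge2$,
\[
Q_iB_i-Q_i'B_i'=(Q_i-Q_i')B_i'+Q_ik_{i1}A_1(\lambda_1-\lambda_i).
\]
Lemma \ref{del} therefore gives
\[
|F-F'|\le|Q_1B_1|+C\sum_{i\ge2}|k_{i1}|\,\Gamma_i\big(|B_i'|+\|X_1-X_i\|\big).
\]
Apply (F2) and (\ref{holder}), and integrate out $O_1$ by (\ref{k}). Since the support is bounded, this yields, uniformly in $s$,
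\[
\var J_\phi(s)\le E(F-F')^2\le2E(Q_1B_1)^2+C\big[E\{\Gamma_2^4(|B_2'|^4+a)\}\big]^{1/2}\to0 .
\]

\paragraph{Step 4: the mean of the drift.}
By exchangeability,
\[
EJ_\phi(s)=\sqrt n\,(n-1)\,E\{\phi_2Q_2k_{21}A_1(\lambda_1-\lambda_2)\}.
\]
Fix $O_2,\dots,O_n$, write $W_2=(x,v)$, and suppress $s$ and $v$. Then $Q_2$ depends on patient 1 only through the weight $k_{21}$ and the outcome $(U_1\wedge\tau,N_1(\tau))$. Hold the weight at $\cK(u)/m$, and let $\eta_u(y)$ be $f(y)$ times the mean of $(Q_2-Q_2')A_1$ when the outcome has its law given $X_1=y$. Clearly $\eta_u=\eta_{-u}$. By Lemma \ref{del} and (C2), $\eta_u$ is bounded and Lipschitz with constant $C\Gamma_2/m$. The conditional mean of $nQ_2k_{21}A_1(\lambda_1-\lambda_2)$ is
\begin{equation}\label{mean}
\int_{x+au\in\cX}\cK(u)\{Q_2'h(x+au)+\eta_u(x+au)\}\{\lambda(x+au)-\lambda(x)\}\,du .
\end{equation}
For $x+z\in\cX$, Taylor's formula gives
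\begin{align*}
h(x+z)\{\lambda(x+z)-\lambda(x)\}&=P_x(z)+O(\|z\|^l),\\
\eta_u(x+z)\{\lambda(x+z)-\lambda(x)\}&=\eta_u(x)\nabla\lambda(x)\cdot z+O(\Gamma_2\|z\|^2/m),
\end{align*}
where $P_x$ is a polynomial of degree less than $l$ with bounded coefficients and no constant term. At $z=au$, both leading terms integrate to zero against $\cK$ over $\mathbb R^d$: the first by (C3), and the second because it is odd in $u$. It therefore suffices to bound their integrals over $\{u:x+au\notin\cX\}$.

If $x+z\notin\cX$, then $x$ is within $\|z\|$ of the boundary. By (C2) and (C4), the derivatives of $\lambda$ at $x$ of order $j=1,\dots,l-1$ are then $O(\|z\|^{l-1-j})$, so $P_x(z)=O(\|z\|^{l-1})$. Hence (\ref{mean}) is at most $C\Gamma_2\{b_l(x)+b_2(x)/m\}$ in absolute value, where
\[
b_p(x)=a^p+\int|\cK(u)|\,\|au\|^{p-1}I(x+au\notin\cX)\,du .
\]
By convexity, $\{x\in\cX:x+z\notin\cX\}$ has volume at most $C\|z\|$, so $Eb_p(X_2)\le Ca^p$ for $p=2,l$. As $E(\Gamma_2\mid O_2)\le C$, we obtain
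\[
|EJ_\phi(s)|\le C\sqrt n\,(a^l+a^2/m)=C\{(na^{2l})^{1/2}+(na^{2q-2})^{-1/2}\}.
\]
This tends to zero: $na^{2q-2}\to\infty$ by assumption if $q\ge4$, and $na^{2q-2}\ge na^{q+1}$ if $q\le3$. Together with Step 3, this gives $\sup_sE|J_\phi(s)|\to0$, and (\ref{goal}) is proved.

\paragraph{Step 5: uniformity and the Gaussian limit.}
Write $S(r;w)=1-\int_0^rp_t(w)\,dt$, where the functions $p_t=\lambda(t;\cdot)S(t;\cdot)$ are continuous and uniformly bounded. Since $R_\phi$ is linear in $\phi$,
\[
\sup_r|R_{S(r;\cdot)}(r)|\le\sup_r|R_1(r)|+\int_0^\tau\sup_r|R_{p_t}(r)|\,dt .
\]
The right side tends to zero in mean by (\ref{goal}) and dominated convergence. With (\ref{main}) and $\Pr(\Omega_n)\to1$, this proves the uniform expansion.

The process $\xi_i$ has mean zero. Substitute $S_i=1-(1-S_i)$ and $dM_i=dN_i-A_i\lambda_i\,ds$ in (\ref{xi}) and multiply out. This writes $\xi_i$ as a difference of two uniformly bounded nondecreasing processes with continuous means. For such a process, a grid on which the mean increases by at most $\delta^2$ per step provides $O(\delta^{-2})$ brackets of $L^2$ size $O(\delta)$. By (F3), $n^{-1/2}\sum_i\xi_i$ converges weakly to the stated Gaussian process. So does $\sqrt n(\tilde S_\G-S_\G)$, and uniform consistency follows. \hfill$\square$

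\paragraph{Remark 1.}
When $q=0$, no patient need be deleted. The first Taylor expansion in Step 4 gives $|E(B_1\mid O_1)|\le Cb_l(X_1)$, and $\var(B_1\mid O_1)\le Ca^2/m=Ca/n$. The Cauchy--Schwarz inequality given $O_1$ then yields $E|J_\phi(s)|\le C(\sqrt n\,a^l+\sqrt a)\to0$. This replaces Step 3 and the rest of Step 4.

\paragraph{Remark 2.}
When $K\ge0$, consistency does not require (D). Take $\epsilon_n$ to be a constant $\epsilon<\inf h$. Then $Q_1$ is bounded, and (\ref{gill}) holds for $i=1$ on the event $\{\hat h_1(\tau)\ge\epsilon\}$, whose probability tends to one by (\ref{lln}). As in Step 2, the first product in (\ref{est}) tends to $S_1(r)$ in probability, and hence in mean, since it lies in $[0,1]$. Exchangeability and the law of large numbers give $\tilde S_\G(r)\to_pS_\G(r)$, and monotonicity makes this uniform on $[0,\tau]$.

\end{document}
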